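\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\hM}{\widehat M}
\newcommand{\hG}{\widehat G}
\newcommand{\hU}{\widehat U}
\newcommand{\hS}{\widehat \Sigma}
\newcommand{\tA}{\widetilde A}
\newcommand{\tM}{\widetilde M}
\newcommand{\wmin}{w_{\min}}
\newcommand{\wmax}{w_{\max}}
\newcommand{\cube}{^{\otimes 3}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tr}{\operatorname{tr}}

\title{Learning Mixtures of Discrete Product Distributions:\\
A Short Proof of the Jain--Oh Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

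\begin{abstract}
Jain and Oh proved that a well-conditioned, incoherent mixture of $r$ product
distributions on $\{1,\dots,\ell\}^n$ can be learned in polynomial time. Their
algorithm completes the second moment by alternating minimization, fits a whitened
third moment by least squares, and calls the tensor power method. We give a short
proof of their theorem, for the same algorithm. One elementary estimate controls
both fitting steps: on any subspace near the true one, the unobserved entries carry
only a small fraction of the norm. As in the original proof, the published guarantee
for the tensor power method is quoted; the rest is linear algebra and McDiarmid's
inequality. The argument also needs fewer samples, and it lowers the required
dimension from order $\kappa^{4.5}\mu^4r^{3.5}$ to $100\kappa\mu^2r$, where $\kappa$
is the condition number and $\mu$ the incoherence.
\end{abstract}

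%=========================================================================
\section{Introduction}

A mixture of $r$ product distributions generates a word $y\in\{1,\dots,\ell\}^n$ in
two stages. A hidden type $q\in\{1,\dots,r\}$ is chosen with probability $w_q$, and
then the $n$ letters are drawn independently, each from a law that depends on $q$ and
on its position. Encode $y$ as a vector $x\in\{0,1\}^{\ell n}$ made of $n$ blocks of
length $\ell$, the $i$-th block being the indicator of $y_i$. Type $q$ is then
described by its mean $\pi_q=\E[x\mid q]$, and the task is to estimate all pairs
$(w_q,\pi_q)$ from $N$ independent copies of $x$. The Dawid--Skene model of
crowdsourcing \cite{DS79} is a standard example.

When the $\pi_q$ are linearly independent, the parameters can be computed from
\[
 M_2=\sum_q w_q\,\pi_q\pi_q^T \qquad\text{and}\qquad M_3=\sum_q w_q\,\pi_q\cube
\]
by whitening and orthogonal tensor decomposition \cite{AGHKT14}. The obstacle is that
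an entry of $M_2$ or $M_3$ is a moment of $x$ only when its indices lie in distinct
blocks. Jain and Oh \cite{JO14} overcame this with alternating minimization for $M_2$
and least squares for $M_3$. Their main result \cite[Theorem~3.3]{JO14} is a finite
sample guarantee for the resulting algorithm. We reprove it in full
(Corollary~\ref{coro:JO}), together with their consistency theorem. Two observations
remove most of the work.

First, \emph{the iterates need not be shown to be as incoherent as $M_2$}. The
analysis in \cite{JO14} keeps every block of every iterate at norm
$O(\kappa\mu\sqrt{r/n})$. This calls for a truncated initialization, a separate
induction, control of the QR factors, and column-wise noise bounds. But when only
diagonal blocks are missing, block norms of at most $1/5$ are enough, and every
subspace at a small constant distance from the truth has them. The same fact shows
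that the tensor least squares problem is well conditioned, with no entrywise expansion
and no appeal to Gershgorin's theorem.

Second, \emph{the fitted tensor can be compared with one that is whitened exactly}. We
rotate a square root of the estimate of $M_2$ until it is close to the true factor,
and build a third moment from its columns. The least squares step can represent this
tensor exactly, and the estimated whitening map makes it exactly orthogonal. So a
single comparison accounts for both the error in the subspace and the error in the
whitening.

Both arguments are deterministic, and the samples enter only through the Frobenius
norms of two averages. Table~\ref{tab} shows the resulting hypotheses.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
 & Dimension & Samples, up to a constant\\ \hline
\cite{JO14} & $n\ge C\kappa^{4.5}\mu^4r^{3.5}$ &
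 $\mu^6r^6\kappa^6\wmin^{-1}(n/\sigma_r)^3\log(n/\delta)/\varepsilon_M^2$\\ \hline
This paper & $n\ge100\kappa\mu^2r$, or $\sigma_r\ge100$ &
 $r^4\kappa\,(n/\sigma_r)^3\log(3/\delta)/\varepsilon_M^2$\\ \hline
\end{tabular}
\caption{Sufficient conditions for the error bounds \eqref{eq:JOerror}, for the same
algorithm. The symbols are defined in Section~\ref{sec:notation}.}
\label{tab}
\end{table}

%=========================================================================
\section{Related Work}

General mixtures of product distributions can be learned in time exponential in a
power of $r$ \cite{FOS08,CM19}. Under non-degeneracy assumptions, two other
polynomial-time approaches are close to \cite{JO14}. One splits the coordinates into
three conditionally independent views, each of which must have full rank
\cite[Appendix~D.3]{AHK12}; Zhang, Chen, Zhou and Jordan \cite{ZCZJ14} analyze it for
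crowdsourcing. The other, due to Schramm and Weitz \cite{SW15} for $\ell=2$, completes
the moment tensors slice by slice, using a theorem on matrix completion with
adversarially missing entries. It already allows $r$ to be linear in $n$, and its
dimension requirement does not involve $\kappa$. These works treat different
algorithms and have different sample bounds. We know of no earlier simplification of
the analysis in \cite{JO14}.

Several ingredients of our proof come from earlier work. The closest to our matrix
step is the analysis of HeteroPCA by Zhang, Cai and Wu \cite{ZCW22}. They impute a
missing diagonal by repeated singular value decompositions, under a condition of the
form $n\ge C\kappa\mu^2r$. Their proof rests on the fact that a matrix with an
incoherent row or column space has a small diagonal, and Lemma~\ref{lem:mask}(b) is a
block version of that fact. Passing to tensors through slices, as in
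Lemma~\ref{lem:mask}(c), is in the spirit of \cite{SW15}. The view of alternating
minimization as a perturbed power iteration comes from \cite{JNS13,Har14} and is also
used in \cite{JO14}. Li, Liang and Risteski \cite{LLR16} handle more general
deterministic masks, clipping the iterates to keep them incoherent. Finally,
inequality \eqref{eq:align} is a version of Lemma~5.4 of Tu et al.\ \cite{TBSSR16}
with a worse constant; we include a proof.

\subsection{Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the
Frobenius norm. Logarithms are natural. For a matrix $L$, the map $L\cube$ applies $L$
in all three modes of a tensor, so that $L\cube v\cube=(Lv)\cube$. All projections are
orthogonal, and $P^\perp=I-P$. Let $J_i$ be the projection onto the $i$-th block of
coordinates, and let $\cD(X)=\sum_iJ_iXJ_i$ be the block-diagonal part of $X$. For
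$k=2,3$, the mask $\cP_k$ keeps the entries of an order-$k$ array whose indices lie in
$k$ distinct blocks, and sets the others to zero. Thus $\cP_2(X)=X-\cD(X)$.

Throughout, $M_2$ has rank $r$ and nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_r$,
and $\kappa=\sigma_1/\sigma_r$. Let $P_*$ be the projection onto its range. The
block-incoherence $\mu$ of \cite{JO14} is given by $\max_i\|J_iP_*\|=\mu\sqrt{r/n}$.
Put $\lambda_q=w_q^{-1/2}$, $a_q=\sqrt{w_q}\,\pi_q$ and $A=[a_1\cdots a_r]$. Then
\begin{equation}\label{eq:basic}
 M_2=AA^T,\qquad M_3=\sum_q\lambda_qa_q\cube,\qquad
 \sqrt{\sigma_r}\le\|a_q\|\le\sqrt n/\lambda_q ,
\end{equation}
where the inequalities follow from $A^TA\succeq\sigma_rI$ and $\|\pi_q\|^2\le n$. In
particular $1\le\lambda_q\le\sqrt{n/\sigma_r}$.

%=========================================================================
\section{Main results}

Algorithm~\ref{algo:main} is the algorithm of \cite{JO14}; its two subroutines are
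given in Section~\ref{sec:algorithm}. One step needs interpretation. The output $X_T$
of alternating minimization need not be symmetric, and \cite{JO14} refers both to its
eigenvalue decomposition and to its singular value decomposition. Step~3 makes the
first reading precise. Everything below also holds for the second, in which $\hU,\hS$
consist of the top $r$ left singular vectors and singular values of $X_T$, that is,
$\hM_2=(X_TX_T^T)^{1/2}$.

\begin{algorithm}[h]
\caption{The moment method of Jain and Oh}\label{algo:main}
\begin{algorithmic}[1]
\STATE $S_2\leftarrow\frac2N\sum_{t\le N/2}x_tx_t^T$ and
       $S_3\leftarrow\frac2N\sum_{t>N/2}x_t\cube$
\STATE $X_T\leftarrow\textsc{MatrixAltMin}(S_2,r,T)$
\STATE $\hM_2=\hU\hS\hU^T\leftarrow$ best rank-$r$ approximation of
       $(X_T+X_T^T)/2$, and $B\leftarrow\hU\hS^{1/2}$
\STATE $\hG\leftarrow\textsc{TensorLS}(S_3,B)$
\STATE $(\hat\lambda_q,\hat v_q)_{q\le r}\leftarrow$ robust tensor power method of
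       \cite{AGHKT14} applied to $\hG$
\STATE Output: $\hat w_q=\hat\lambda_q^{-2}$ and $\hat\pi_q=\hat\lambda_qB\hat v_q$
\end{algorithmic}
\end{algorithm}

Our only further assumption is that the unobserved part of $M_2$ is small:
\begin{equation}\label{eq:small}
 \|\cD(M_2)\|\le\sigma_r/100 .
\end{equation}
This holds if $n\ge100\kappa\mu^2r$, because
$\|J_iM_2J_i\|\le\sigma_1\|J_iP_*\|^2\le\sigma_1\mu^2r/n$. It also holds if
$\sigma_r\ge100$, because each diagonal block of $M_2$ has trace at most one.

\begin{theorem}[Consistency]\label{thm:consistency}
Assume \eqref{eq:small}, and suppose that $\cP_k(S_k)=\cP_k(M_k)$ for $k=2,3$. If
$T=\infty$ and the power iterations are run to convergence, then
Algorithm~\ref{algo:main} almost surely returns the pairs $(w_q,\pi_q)$ in some order.
\end{theorem}

\begin{theorem}[Finite sample bound]\label{thm:finite}
There is an absolute constant $C$ with the following property. Assume
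\eqref{eq:small}, and let $0<\delta<1$, $0<\varepsilon\le1/r$, $T\ge\log N$ and
\begin{equation}\label{eq:N}
 N\ge C\,r^2\kappa\Big(\frac n{\sigma_r}\Big)^3\frac{\log(3/\delta)}{\varepsilon^2}.
\end{equation}
Then with probability at least $1-\delta$ the output of Algorithm~\ref{algo:main},
suitably relabelled, satisfies
\[
 |\hat w_q-w_q|\le\varepsilon\quad\text{and}\quad
 \|\hat\pi_q-\pi_q\|\le\varepsilon\sqrt{\sigma_1}\qquad\text{for all }q .
\]
Here the power method uses $\poly(r)\log(3/\delta)$ restarts of $O(\log N)$ iterations
each. For $T=\lceil\log N\rceil$ the running time is polynomial in $n,\ell,r$ and $N$.
\end{theorem}

The main theorem of Jain and Oh is a special case. They state it for the smaller range
$\varepsilon_M\le C_1/\sqrt{r+\ell}$.

\begin{coro}[{\cite[Theorem~3.3]{JO14}}]\label{coro:JO}
Let $n\ge100\kappa^{4.5}\mu^4r^{3.5}$, $0<\varepsilon_M\le1$ and
\begin{equation}\label{eq:JON}
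 N\ge C\,\frac{\mu^6r^6}{\wmin}\,\frac{\sigma_1^6n^3}{\sigma_r^9}\,
 \frac{\log(n/\delta)}{\varepsilon_M^2}.
\end{equation}
Then with probability at least $1-\delta$, after relabelling,
\begin{equation}\label{eq:JOerror}
 |\hat w_q-w_q|\le\varepsilon_M\quad\text{and}\quad
 \|\hat\pi_q-\pi_q\|\le\varepsilon_M\sqrt{\frac{r\,\wmax\,\sigma_1}{\wmin}}
 \qquad\text{for all }q .
\end{equation}
The required sample size, and the running time on a sample of that size, are
polynomial in $n,\ell,r,1/\varepsilon_M,\log(1/\delta),1/\wmin$ and $\kappa$.
\end{coro}

Likewise, Theorem~\ref{thm:consistency} contains \cite[Theorem~3.2]{JO14}, which
assumes $n\ge C\kappa^5\mu^5r^{3.5}$.

%=========================================================================
\section{Algorithm}\label{sec:algorithm}

We now state the two subroutines and a guarantee for each. Condition \eqref{eq:small}
is assumed from here on, and the sampling errors are denoted by
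\[
 E_2=\cP_2(S_2-M_2),\qquad E_3=\cP_3(S_3-M_3).
\]

\begin{algorithm}[h]
\caption{\textsc{MatrixAltMin} \cite{JO14}}\label{algo:altmin}
\begin{algorithmic}[1]
\STATE $U_0\leftarrow$ the $r$ leading eigenvectors of $\cP_2(S_2)$
\FOR{$t=1,\dots,T$}
\STATE $\hU_t\leftarrow\arg\min_{U\in\R^{\ell n\times r}}\|\cP_2(S_2-UU_{t-1}^T)\|_F$
       and $X_t\leftarrow\hU_tU_{t-1}^T$
\STATE $U_t\leftarrow$ the $\ell n\times r$ orthonormal factor in a QR decomposition
       of $\hU_t$
\ENDFOR
\STATE Output: $X_T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\textsc{TensorLS} \cite{JO14}}\label{algo:ls}
\begin{algorithmic}[1]
\STATE With $B^+=\hS^{-1/2}\hU^T$, let $\cA(Z)=(B^+)\cube\,\cP_3(B\cube Z)$ for
       $Z\in\R^{r\times r\times r}$
\STATE Output: $\hG=\arg\min_Z\|\cA(Z)-(B^+)\cube\,\cP_3(S_3)\|_F$
\end{algorithmic}
\end{algorithm}

Both guarantees rest on the next lemma, which is the only place where the shape of the
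masks matters.

\begin{lemma}[The masks remove little]\label{lem:mask}
Let $P$ be a projection of rank $r$ with $\|M_2P^\perp\|\le\sigma_r/10$. Then
\begin{enumerate}
\item[(a)] $\|P_*P^\perp\|\le\frac1{10}$;
\item[(b)] $\|\cD(P_*X)\|\le\frac1{10}\|X\|$ and $\|\cD(XP)\|\le\frac15\|X\|$ for every
 matrix $X$;
\item[(c)] $\|Y-\cP_3(Y)\|_F\le\frac{\sqrt3}5\|Y\|_F$ for every tensor $Y$ with
 $P\cube Y=Y$.
\end{enumerate}
\end{lemma}

Parts (a) and (b) show that a step of alternating minimization shrinks
$\|M_2P^\perp\|$, up to noise, where $P$ projects onto the current iterate. The
hypothesis of the lemma therefore persists from one step to the next.

\begin{theorem}[Matrix completion]\label{thm:matrix}
If $\|E_2\|\le\sigma_r/100$, then for every $T\ge1$,
\[
 \|\hM_2-M_2\|_F\le3\sqrt r\,\big(4^{-T}\sigma_r+4\|E_2\|\big).
\]
\end{theorem}

Part (c) shows that $\cA$ can be inverted stably, which gives the second guarantee.

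\begin{theorem}[Tensor estimation]\label{thm:tensor}
Suppose $\gamma:=\|\hM_2-M_2\|_F\le\sigma_r/10$. Then $\hS$ is positive definite,
$\hG$ is unique and symmetric, and there is an orthogonal matrix $V=[v_1\cdots v_r]$
such that
\begin{align}
 \|BV-A\|_F&\le\gamma\sqrt{2/\sigma_r},\label{eq:align}\\
 \Big\|\hG-\sum_q\lambda_qv_q\cube\Big\|_F&\le
 2\sigma_r^{-3/2}\big(\|E_3\|_F+10\sqrt{nr\kappa}\,\gamma\big).\label{eq:tensor}
\end{align}
\end{theorem}

These two theorems hold for arbitrary errors, so we never use the independence of the
two halves of the sample. One bound covers both orders.

\begin{lemma}[Sampling error]\label{lem:conc}
Let $\eta=4\sqrt{\log(3/\delta)/N}$. With probability at least $1-2\delta/3$, we have
$\|E_k\|_F\le n^{k/2}\eta$ for $k=2,3$.
\end{lemma}

%=========================================================================
\section{Applications in Crowdsourcing}

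Condition \eqref{eq:small} is easy to read in the simplest Dawid--Skene model. Each
task has one of two equally likely labels, and worker $i$ reports it correctly with
probability $p_i$. Let $\rho=\frac1n\sum_i(2p_i-1)^2$. Then $M_2=ss^T+uu^T$, where the
$i$-th blocks of $s$ and $u$ are $\frac12(1,1)$ and $(p_i-\frac12)(1,-1)$. Hence
$\sigma_1=n/2$, $\sigma_2=n\rho/2$ and $\|\cD(M_2)\|=1/2$, and \eqref{eq:small} says
exactly that $n\ge100/\rho$.

For $\varepsilon\le1/2$, Theorem~\ref{thm:finite} then recovers the $p_i$ to root mean
square error $\varepsilon$, up to swapping the two labels, from
$O(\rho^{-4}\varepsilon^{-2}\log(3/\delta))$ tasks. The hypotheses of
Corollary~\ref{coro:JO} ask for $\Omega(\rho^{-4.5})$ workers and
$\Omega(\rho^{-9}\varepsilon^{-2}\log(n/\delta))$ tasks.

%=========================================================================
\section{Conclusion}

The algorithm of Jain and Oh succeeds as soon as the diagonal blocks of $M_2$ are
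small compared with its least nonzero eigenvalue. For bounded $\mu$ and $\kappa$, a
number of coordinates linear in $r$ is enough. The requirement $n=\Omega(r^3)$, which
\cite{JO14} lists as a drawback, thus comes from the analysis and not from the
algorithm. Our bounds still require linearly independent components and still depend
on the condition number, and we make no claim that \eqref{eq:N} is optimal.

%=========================================================================
%=========================================================================
\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:mask}}

Part (a) follows from $\|M_2P^\perp\|\ge\sigma_r\|P_*P^\perp\|$. Since $P$ and $P_*$
have the same rank, $\|P-P_*\|=\|P_*P^\perp\|$; both are the sine of the largest
principal angle. Also $\sigma_rP_*\preceq M_2$, so \eqref{eq:small} gives
$\|P_*J_i\|^2=\|J_iP_*J_i\|\le1/100$. Therefore
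\[
 \|P_*J_i\|\le\tfrac1{10},\qquad \|PJ_i\|\le\|P_*J_i\|+\|P-P_*\|\le\tfrac15 .
\]
This proves (b), because $\|\cD(X)\|=\max_i\|J_iXJ_i\|$ for every $X$.

For (c), fix one index of $Y$. The resulting matrix slice $X$ satisfies $X=XP$, so
\[
 \|\cD(X)\|_F^2=\sum_i\|J_iXPJ_i\|_F^2\le\tfrac1{25}\sum_i\|J_iX\|_F^2
 =\tfrac1{25}\|X\|_F^2 .
\]
Every entry removed by $\cP_3$ lies in a diagonal block of some slice. Summing over
the slices in all three directions gives
$\|Y-\cP_3(Y)\|_F^2\le\frac3{25}\|Y\|_F^2$. \qed

\subsection{Proof of Theorem~\ref{thm:matrix}}

Let $\zeta=\|E_2\|$, $P_t=U_tU_t^T$ and $d_t=\|M_2P_t^\perp\|=\|P_t^\perp M_2\|$. We
show by induction that
\begin{equation}\label{eq:ind}
 d_t\le4^{-t}\sigma_r/25+2\zeta .
\end{equation}
The matrix $\cP_2(S_2)=M_2-\cD(M_2)+E_2$ is within $\sigma_r/50$ of $M_2$. By Weyl's
inequality $\|\cP_2(S_2)P_0^\perp\|\le\sigma_r/50$, and so $d_0\le\sigma_r/25$.

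Assume \eqref{eq:ind} for some $t$. Then $d_t\le\sigma_r/10$, so Lemma~\ref{lem:mask}
applies to $P_t$. Put $F=X_{t+1}-M_2P_t$, so that $F=FP_t$ and
$X_{t+1}-M_2=F-M_2P_t^\perp$. The normal equations of the least squares step are
$\cP_2(X_{t+1}-S_2)P_t=0$, that is,
\[
 F=\big(\cD(F)-\cD(M_2P_t^\perp)+E_2\big)P_t .
\]
Since $F=FP_t$ and $M_2=P_*M_2$, Lemma~\ref{lem:mask}(b) gives
$\|F\|\le\frac15\|F\|+\frac1{10}d_t+\zeta$. Hence
\begin{equation}\label{eq:F}
 \|F\|\le\tfrac18d_t+\tfrac54\zeta .
\end{equation}
Now multiply $M_2=X_{t+1}-F+M_2P_t^\perp$ on the left by $P_{t+1}^\perp$, which
annihilates $X_{t+1}$:
\[
 P_{t+1}^\perp M_2=-P_{t+1}^\perp F+(P_{t+1}^\perp M_2)(P_*P_t^\perp).
\]
By Lemma~\ref{lem:mask}(a), $d_{t+1}\le\|F\|+\frac1{10}d_{t+1}$. With \eqref{eq:F}
this yields $d_{t+1}\le\frac14d_t+\frac32\zeta$, which completes the induction.

Taking $t=T-1$ in \eqref{eq:ind} and \eqref{eq:F}, we get
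\[
 \|X_T-M_2\|\le\|F\|+d_{T-1}\le4^{-T}\sigma_r+4\zeta .
\]
Symmetrizing $X_T$ does not increase its Frobenius distance to $M_2$. Passing to a
best rank-$r$ approximation at most doubles that distance, because $M_2$ has rank $r$.
Thus $\|\hM_2-M_2\|_F\le2\|X_T-M_2\|_F$.\footnote{Under the second reading of Step~3,
$\hM_2=(X_TX_T^T)^{1/2}$, this bound follows from the Araki--Yamagami inequality
$\|(XX^T)^{1/2}-(YY^T)^{1/2}\|_F\le\sqrt2\,\|X-Y\|_F$, valid for all square matrices
\cite{AY81}. Nothing else changes.}
Finally, $X_T-M_2$ has rank at most $2r$, so
$2\|X_T-M_2\|_F\le3\sqrt r\,\|X_T-M_2\|$. \qed

\subsection{Proof of Theorem~\ref{thm:tensor}}

By Weyl's inequality, the diagonal entries of $\hS$ lie in $[0.9\sigma_r,1.1\sigma_1]$.
So $B$ is well defined and $BB^T=\hM_2$.

\paragraph{Aligning the factors.}
By the polar decomposition, there is an orthogonal $V$ such that $A^TBV$ is symmetric
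positive semidefinite. Put $\tA=BV$, $H=\tA-A$ and $K=\tA+A$. Then
$K^TK\succeq A^TA\succeq\sigma_rI$, and $H^TK=\tA^T\tA-A^TA$ is symmetric. Since
$2(\hM_2-M_2)=HK^T+KH^T$,
\[
 4\gamma^2=2\|HK^T\|_F^2+2\tr\big((H^TK)^2\big)\ge2\sigma_r\|H\|_F^2 .
\]
This is \eqref{eq:align}.

\paragraph{The comparison tensor.}
Let $h_q$ be the columns of $H$, and set
\[
 G=\sum_q\lambda_qv_q\cube,\qquad \tM_3=B\cube G=\sum_q\lambda_q(a_q+h_q)\cube .
\]
By \eqref{eq:align} and \eqref{eq:basic}, $\|h_q\|\le\sqrt{\sigma_r}\le\|a_q\|$. So each
of the seven terms in the expansion of $(a_q+h_q)\cube-a_q\cube$ has norm at most
$\|a_q\|^2\|h_q\|$. Using $\lambda_q\|a_q\|\le\sqrt n$, the Cauchy--Schwarz inequality
and $\|A\|_F^2\le r\sigma_1$, we obtain
\begin{equation}\label{eq:compare}
 \|\tM_3-M_3\|_F\le7\sum_q\lambda_q\|a_q\|^2\|h_q\|
 \le7\sqrt n\,\|A\|_F\|H\|_F\le10\sqrt{nr\kappa}\,\gamma .
\end{equation}

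\paragraph{Solving the linear system.}
The projection $P=BB^+=\hU\hU^T$ satisfies
$\|M_2P^\perp\|=\|(M_2-\hM_2)P^\perp\|\le\gamma$, so Lemma~\ref{lem:mask} applies to
it. For any $Z$, the tensor $Y=B\cube Z$ satisfies $P\cube Y=Y$ and
$B\cube\cA(Z)=Y-P\cube(Y-\cP_3(Y))$. By Lemma~\ref{lem:mask}(c),
\begin{equation}\label{eq:inv}
 \|B\cube\cA(Z)\|_F\ge\Big(1-\frac{\sqrt3}5\Big)(0.9\sigma_r)^{3/2}\|Z\|_F
 \ge\tfrac12\sigma_r^{3/2}\|Z\|_F .
\end{equation}
Thus $\cA$ is invertible, and $\hG$ is the unique solution of
$\cA(\hG)=(B^+)\cube\cP_3(S_3)$. It is symmetric, since $S_3$ is symmetric and $\cA$
commutes with permutations of the modes. Moreover,
\[
 B\cube\cA(\hG-G)=P\cube\cP_3(S_3-\tM_3)=P\cube\big(E_3+\cP_3(M_3-\tM_3)\big).
\]
The right side has norm at most $\|E_3\|_F+\|M_3-\tM_3\|_F$. So \eqref{eq:inv} with
$Z=\hG-G$ and \eqref{eq:compare} give \eqref{eq:tensor}. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}

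Distinct blocks of $x$ are independent given the type, so
$\E\,\cP_k(x^{\otimes k})=\cP_k(M_k)$. Also
$\|\cP_k(x^{\otimes k})\|_F\le\|x\|^k=n^{k/2}$. Let $f=n^{-k/2}\|E_k\|_F$, a function of
$m=N/2$ independent samples. Adding variances gives $\E f^2\le1/m$. Changing one sample
changes $f$ by at most $b=2/m$, so McDiarmid's inequality \cite{McD89} gives
$\Pr(f\ge\E f+s)\le\exp(-2s^2/(mb^2))$. Hence, except with probability $\delta/3$,
\[
 f\le\big(1+\sqrt{2\log(3/\delta)}\big)/\sqrt m\le\eta .
\]
Take a union bound over $k=2,3$. \qed

\subsection{Proof of Theorem~\ref{thm:consistency} and Theorem~\ref{thm:finite}}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
Here $E_2=0$ and $E_3=0$. Theorem~\ref{thm:matrix} gives $\hM_2=M_2$, and then
Theorem~\ref{thm:tensor} gives $Bv_q=a_q$ and $\hG=\sum_q\lambda_qv_q\cube$. Up to
normalization, a power step
$\theta\mapsto\sum_q\lambda_q\langle v_q,\theta\rangle^2v_q$ squares each of the numbers
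$\lambda_q\langle v_q,\theta\rangle$. From a random start it therefore converges almost
surely to some $v_q$, and deflation removes that term exactly. So Step~5 finds all
pairs $(\lambda_q,v_q)$, and Step~6 returns $\lambda_q^{-2}=w_q$ and
$\lambda_qa_q=\pi_q$.
\end{proof}

For finite samples we need the guarantee of the subroutine called in Step~5. It
concerns a fully observed $r\times r\times r$ tensor, and \cite{JO14} quotes it for the
same purpose.

\begin{theorem}[{\cite[Theorem~5.1]{AGHKT14}}]\label{thm:power}
There are absolute constants $c,C'>0$ with the following property. Let
$G=\sum_{q\le r}\lambda_qv_q\cube$, with all $\lambda_q>0$ and $(v_q)$ an orthonormal
basis of $\R^r$. Let $\hG$ be symmetric, with $\|\hG-G\|_F\le\xi$ for some
$0<\xi\le c\lambda_{\min}/r$. Run the robust tensor power method on $\hG$ with
$\poly(r)\log(1/\delta')$ restarts of at least
$C'(\log r+\log\log(\lambda_{\max}/\xi))$ iterations each. With probability at least
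$1-\delta'$, it returns numbers $\hat\lambda_q$ and unit vectors $\hat v_q$ that, after
relabelling, satisfy\footnote{The cited theorem gives these bounds, with $5$ in place
of $7$, when $\xi$ is the operator norm of $\hG-G$. That norm is at most the Frobenius
norm, and it can be made equal to $\xi$ by increasing $\lambda_1$ by at most $2\xi$.}
\[
 |\hat\lambda_q-\lambda_q|\le7\xi\quad\text{and}\quad
 \|\hat v_q-v_q\|\le8\xi/\lambda_q\qquad\text{for all }q .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
With $\eta$ as in Lemma~\ref{lem:conc}, put
\[
 \xi=302\,r\sqrt\kappa\,(n/\sigma_r)^{3/2}\,\eta .
\]
If $C$ is large enough, \eqref{eq:N} gives $\xi\le\min\{c,1/100\}\,\varepsilon$. Since
$\sigma_r\le n$, we have $15\sqrt r\,n\eta\le\xi\sigma_r\le\sigma_r/100$ and
$4^{-T}\sigma_r\le n/N\le n\eta$. On the event of Lemma~\ref{lem:conc},
Theorems~\ref{thm:matrix} and~\ref{thm:tensor} therefore apply in turn, and give
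\[
 \gamma\le15\sqrt r\,n\eta,\qquad
 \Big\|\hG-\sum_q\lambda_qv_q\cube\Big\|_F
 \le2(n/\sigma_r)^{3/2}\eta\,(1+150\,r\sqrt\kappa)\le\xi .
\]
Together with $\lambda_q\le\sqrt{n/\sigma_r}$, inequality \eqref{eq:align} also gives
$\lambda_q\|Bv_q-a_q\|\le\sqrt{2n}\,\gamma/\sigma_r\le\xi\sqrt{\sigma_r}$.

We have $\xi\le c/r\le c\lambda_{\min}/r$, so Theorem~\ref{thm:power} applies with
$\delta'=\delta/3$. It needs $O(\log N)$ iterations per restart, because $r\le N$ and
$\lambda_{\max}/\xi\le1/\eta\le N$. The total failure probability is at most $\delta$.
On success, $\|\hat\lambda_q\hat v_q-\lambda_qv_q\|\le15\xi$. As
$\|B\|^2\le1.1\sigma_1$,
\[
 \|\hat\pi_q-\pi_q\|\le\|B\|\,\|\hat\lambda_q\hat v_q-\lambda_qv_q\|
 +\lambda_q\|Bv_q-a_q\|\le17\xi\sqrt{\sigma_1}\le\varepsilon\sqrt{\sigma_1}.
\]
Both $\lambda_q$ and $\hat\lambda_q$ lie in $[0.9,\infty)$, where $z\mapsto z^{-2}$ is
$3$-Lipschitz. Hence $|\hat w_q-w_q|\le21\xi\le\varepsilon$.

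Forming $S_2$ and $S_3$ takes $O(N\ell^3n^3)$ operations. The remaining work consists
of the power iterations and of $O(T)$ least squares problems and matrix
factorizations, each of size polynomial in $n,\ell,r$.
\end{proof}

\subsection{Proof of Corollary~\ref{coro:JO}}

A unit vector $u$ in the range of $M_2$ satisfies $1=\sum_i\|J_iu\|^2\le\mu^2r$. It
follows that $\kappa^{4.5}\mu^4r^{3.5}$ and $\kappa^5\mu^5r^{3.5}$ are both at least
$\kappa\mu^2r$. So either dimension hypothesis of \cite{JO14}, with constant $100$,
implies \eqref{eq:small} and $n\ge100$.

Since $\wmin\le1/r$, we also have $\mu^6r^6/\wmin\ge r^4$. Thus \eqref{eq:JON} implies
\[
 N\ge Cr^4\kappa^6(n/\sigma_r)^3\log(3/\delta)/\varepsilon_M^2,
\]
and hence \eqref{eq:N} with $\varepsilon=\varepsilon_M/r$. Theorem~\ref{thm:finite} now
gives \eqref{eq:JOerror}, because $\varepsilon\le\varepsilon_M$ and
$r\wmax/\wmin\ge1$.

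Finally, testing $M_2$ on the all-ones vector gives $\sigma_1\ge n/\ell$, so
$n/\sigma_r\le\kappa\ell$. Together with $\mu^2r\le n$, this shows that the right sides
of \eqref{eq:N} and \eqref{eq:JON} are polynomial in the stated parameters. By
Theorem~\ref{thm:finite}, so is the running time. \qed

\end{document}
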